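# Distributed Estimation for Interconnected Systems without Pairwise Stability Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies time-varying linear Gaussian interconnected systems in which neighbors exchange one message per sampling period. Zhang, Chen, Yu and Ho proved that a local estimator is mean-square bounded if its gains are bounded and satisfy a matrix inequality for every pair of neighbors. These inequalities imply a centralized contraction condition, but can be infeasible when that condition holds. We replace them by conditions that involve one gain at a time and always have a closed-form solution, computed from simulated errors passed between neighbors. On every coupling graph, the same estimator with these random gains is mean-square bounded whenever some bounded gains make its error dynamics contract in a uniformly conditioned block-diagonal norm. Neither those gains nor the norm need be known, only bounds on the associated constants and on the number $l$ of subsystems. For fixed constants, a message contains $O(\log l)$ numbers and the bound on the average error is independent of $l$. For nondegenerate noise and bounded degree, a finite-memory version asymptotically comes within any tolerance of the least average error that the communication constraint allows, provided some estimator obeying the constraint has error covariance at most $MI$. The memory depends on $M$ but not on $l$. An example shows that no deterministic anonymous gain rule has the first guarantee.

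*Index Terms*—Interconnected systems; distributed stability conditions; randomized estimators; communication delay.

## I. Introduction

Power grids, vehicle platoons and process plants consist of many subsystems whose states drive one another. A centralized Kalman filter for such a system needs the whole model and every measurement. A scalable alternative lets each subsystem estimate its own state from its own measurements and its neighbors' estimates. The errors of these local estimators remain coupled, however, so gains that look reasonable locally can be unstable together.

Several designs handle arbitrary coupling graphs. Zhang, Chen, Yu and Ho [1] require the error transition matrix to have norm at most $\lambda<1$, and enforce this centralized condition through one matrix inequality per pair of neighbors. Farina and Carli [2] propagate local covariance bounds inflated by the number of neighbors. Hu et al. [3] treat time-varying systems with a related Riccati recursion, and obtain exponential stability when it stays bounded, under detectability and reachability assumptions. These methods guard against unfavorable correlations between errors, and therefore exclude systems for which a central designer could find stabilizing local gains.

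Other approaches reduce this loss under additional restrictions. The sequential decompositions of centralized matrix inequalities in [4], [5] concern time-invariant systems. For the dual control problem, truncations of the centralized solution are nearly optimal for time-invariant systems on graphs of subexponential growth, if signals may travel several hops per period [6], [7]. Localized ensemble Kalman filters are accurate with logarithmic ensemble size when the covariance is assumed to stay localized [8], or when the dynamics are noise-free and weakly coupled [9].

This paper removes the gap between the pairwise and the centralized conditions of [1], for time-varying systems on arbitrary graphs with one exchange per period. The price is that the gains are random and the messages grow logarithmically with the number $l$ of subsystems. The contributions are the following.

- **Distributed stability conditions.** We give local conditions that are always feasible and require no exchange of gains. They stabilize the estimator of [1] whenever its centralized condition can be met, even after an unknown, uniformly conditioned, time-varying block-diagonal change of norm. The tuning uses only bounds on the constants involved (Theorem 1).
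- **Distributed estimator design.** For nondegenerate noise, a version with finite memory is stable whenever any estimator under the same communication constraint has bounded covariance. It asymptotically comes within any tolerance of the least average error. For a given covariance bound, degree and model bounds, the memory does not depend on $l$ (Theorem 2).
- **Strictness of the improvement.** For every $\lambda\in(0,1)$ we construct two systems covered by Theorem 1 on which the conditions of [1] are infeasible and the recursions of [2], [3] diverge. No deterministic anonymous gain rule stabilizes both (Proposition 2).

Several ingredients are known. Structured gains that minimize the next error variance appear in [10], where they are computed from the global covariance. Simulated errors, cross-use of separate ensembles and inflation come from ensemble filtering [11]–[13], and samples represent cross-covariances in [14]. What is added here is the comparison with an unknown stabilizing gain, a single-use sampling schedule that makes this comparison valid for the true error, and the converse in Theorem 2.

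*Notations*: $\mathbb N_l=\{1,\dots,l\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Inequalities between symmetric matrices refer to the semidefinite order. On a covariance matrix, the subscript $i$ selects the $i$th diagonal block. The symbols $\mathrm{col}$ and $\mathrm{diag}$ denote vertical and block-diagonal stacking.

## II. Problem Formulation

### A. Time-varying Interconnected System Model

The subsystems are the vertices of an undirected graph with neighbor sets $\Omega_i$. Subsystem $i\in\mathbb N_l$ obeys

$$
x_i(k+1)=\sum_{j\in\Omega_i\cup\{i\}}A_{i,j}(k)x_j(k)+w_i(k),\qquad y_i(k)=C_i(k)x_i(k)+v_i(k).\tag{1}
$$

The dimensions of $x_i$ and $y_i$ are at most $\bar n$. The noises $w_i(k)$ and $v_i(k)$ are mutually independent, centered and Gaussian, with possibly singular covariances $Q_i(k)$ and $R_i(k)$. This is the model of [1], with the noise input matrices absorbed into the covariances.

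Symbols without a subsystem index denote stacked quantities. We assume $\|A(k)\|\le\delta_a$, $\|C(k)\|\le\delta_c$ and $\|Q(k)\|,\|R(k)\|\le\delta_n$.

**Assumption 1 (Communication).** At instant $k$, subsystem $i$ learns $y_i(k)$, $A_{i,j}(k-1)$, $Q_i(k-1)$, $C_i(k)$ and $R_i(k)$. It then sends one message to its neighbors, who can use it at instant $k+1$.

### B. Problem of Interest

The estimator of [1] is

$$
\hat x_i^p(k)=\sum_{j\in\Omega_i\cup\{i\}}A_{i,j}(k-1)\hat x_j(k-1),\qquad
\hat x_i(k)=\hat x_i^p(k)+K_i(k)\big[y_i(k)-C_i(k)\hat x^p_i(k)\big].\tag{2}
$$

Let $\tilde x=x-\hat x$ and $P(k)=\mathrm E[\tilde x(k)\tilde x(k)^\top]$. When the gains are random, this expectation includes their randomness. The initial error is independent of the noises.

**Definition 1 (Mean-square uniform boundedness [1]).** The estimator is mean-square uniformly bounded if, for every $\delta_0$, there is $\delta_1$ with the following property. Whenever the estimator starts at an instant $k_0$ with $\max_i\|P_i(k_0)\|\le\delta_0$, one has $\max_i\|P_i(k)\|\le\delta_1$ for all $k\ge k_0$.

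Our constants will not depend on the starting instant, so we take $k_0=0$. Put $a_i=x_i-\hat x_i^p$, $b_i=y_i-C_i\hat x_i^p$ and $u_i=\mathrm{col}\{a_i,b_i\}$. Then

$$
u(k)=H(k)\tilde x(k-1)+\zeta(k),\qquad \tilde x(k)=J(k)u(k),\qquad J=\mathrm{diag}\{J_i\},\quad J_i=[I,\,-K_i].\tag{3}
$$

Here $H_{i,j}(k)=\mathrm{col}\{I,C_i(k)\}A_{i,j}(k-1)$ and $\zeta_i(k)=\mathrm{col}\{w_i(k-1),\,C_i(k)w_i(k-1)+v_i(k)\}$. The vectors $\zeta(k)$ are independent and Gaussian, with covariances $Z(k)$. We fix $d$ and $\alpha\ge1$ such that

$$
\dim u_i\le d,\qquad \|H(k)\|^2\le\alpha,\qquad\|Z(k)\|\le\alpha.\tag{4}
$$

One may take $d=2\bar n$ and $\alpha=(2+\delta_c^2)\max\{1,\delta_a^2,\delta_n\}$.

The error transition matrix is $F(k)=J(k)H(k)=(I-K(k)C(k))A(k-1)$. The centralized condition of [1] asks for bounded gains with

$$
\|F(k)\|\le\lambda<1.\tag{5}
$$

Theorem 1 of [1] deduces (5) from the following inequalities for all neighbors $i,j$, where $\sum_{j\in\Omega_i}\epsilon_{i,j}=1$:

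$$
\begin{bmatrix}\epsilon_{i,j}\Xi_i&\Xi_{i,j}\\ \Xi_{i,j}^\top&\epsilon_{j,i}\Xi_j\end{bmatrix}\le0,\qquad
\Xi_i=\begin{bmatrix}-\lambda I&F_{i,i}\\F_{i,i}^\top&-\lambda I\end{bmatrix},\quad
\Xi_{i,j}=\begin{bmatrix}0&F_{i,j}\\F_{j,i}^\top&0\end{bmatrix}.\tag{6}
$$

We use a weaker property. A superscript $\circ$ marks matrices formed from comparison gains $K_i^\circ$.

**Definition 2 (Block detectability).** System (3) is block detectable with constants $\lambda\in(0,1)$ and $\kappa,\eta_0\ge1$ if there are deterministic $K_i^\circ(k)$ and $W(k)=\mathrm{diag}\{W_i(k)\}$ such that

$$
\|K_i^\circ(k)\|\le\eta_0,\qquad I\le W(k)\le\kappa I,\qquad F^\circ(k)^\top W(k)F^\circ(k)\le\lambda^2W(k-1).\tag{7}
$$

**Remark 1.** Feasibility of (5), and hence of (6), with bounded gains implies (7) with $W=I$. Definition 2 also covers [3, Theorem 1] when the Riccati weights and initial value there are uniformly positive definite. A bounded solution $\bar P_i$ then satisfies $\vartheta_i^2\sum_jF_{i,j}\bar P_j(k-1)F_{i,j}^\top\le\lambda^2\bar P_i(k)$ for some $\lambda<1$, where $\vartheta_i^2$ is one plus the number of out-neighbors. The computation in [3, (27)–(32)] turns this into (7), with $W_i$ proportional to $\vartheta_i^2\bar P_i^{-1}$.

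Two problems are considered.

1. **Distributed stability conditions:** find locally solvable conditions that make (2) stable for every block detectable system, without knowledge of $K^\circ$ or $W$.
2. **Distributed estimator design:** extend (2) so that it is stable and nearly optimal whenever stable estimation is possible under Assumption 1.

## III. Main Results

Section III-A solves the first problem. Section III-B applies the solution to an estimator with memory.

### A. Distributed Stability Conditions

The subsystems jointly simulate copies of (3), which we call *probes*. Fix integers $m,T\ge1$ and numbers $\rho>1$ and $\sigma\in(0,1/2]$. For each *deadline* $t\ge1$, $m$ probes start at $t^-:=\max\{t-T,0\}$. For $r\in\mathbb N_m$,

$$
\begin{aligned}
z^{t,r}(t^-)&=\sqrt\sigma\,g^{t,r}(t^-),\\
u^{t,r}(k)&=\sqrt\rho\,H(k)z^{t,r}(k-1)+\zeta^{t,r}(k),&&t^-<k\le t,\\
z^{t,r}(k)&=J(k)u^{t,r}(k)+\sqrt\sigma\,g^{t,r}(k),&&t^-<k<t.
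\end{aligned}\tag{8}
$$

The vectors $g^{t,r}(k)\sim\mathcal N(0,I)$ and $\zeta^{t,r}(k)\sim\mathcal N(0,Z(k))$ are independent of each other, of the plant noises and of the initial error. Subsystem $i$ draws their $i$th blocks itself. To compute its block of (8), it needs only its neighbors' blocks of $z^{t,r}(k-1)$.

Let $\mathcal F_k$ be generated by the random vectors of the probes with deadline at most $k$, and let it be trivial for $k\le0$. We always require $K(k)$ to be $\mathcal F_k$-measurable. Thus a probe influences no gain before its deadline.

Write $\Phi(k,s)=F(k)\cdots F(s+1)$, $\Phi(k,k)=I$ and $N(k)=J(k)Z(k)J(k)^\top$. For $k\ge0$, define

$$
S(k)=\sigma\sum_{s=k^-}^{k}\rho^{k-s}\Phi(k,s)\Phi(k,s)^\top+\sum_{s=k^-+1}^{k}\rho^{k-s}\Phi(k,s)N(s)\Phi(k,s)^\top.\tag{9}
$$

Given $\mathcal F_{k-1}$, the gains up to instant $k-1$ are fixed, while the random vectors of deadline $k$ keep their law. Hence $u^{k,1}(k),\dots,u^{k,m}(k)$ are conditionally independent centered Gaussian vectors with a common covariance $U(k)$. The conditional covariance of $z^{k,r}(k-1)$ is the sum of some of the terms of $S(k-1)$. Therefore

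$$
U(k)\le\rho H(k)S(k-1)H(k)^\top+Z(k),\qquad S(k)=J(k)U(k)J(k)^\top+\sigma I.\tag{10}
$$

The next proposition transfers a bound on the probes to the true error. It is proved in the Appendix.

**Proposition 1.** Let $\varphi(k)=\mathrm{Tr}\,S(k)/l$. Suppose that $c\ge1$ and an integer $q\ge1$ satisfy

$$
\rho^{T/2}\ge lc/\sigma,\qquad \mathrm E\big[\varphi(k)^q\mid\mathcal F_{k-qT}\big]\le c^q\quad(k\ge0).\tag{11}
$$

Then

$$
\frac{\mathrm{Tr}\,P(k)}{l}\le\mathrm E\,\varphi(k)+2\sigma+\frac c\sigma\rho^{-k/2}\|P(0)\|.\tag{12}
$$

At instant $k$, subsystem $i$ forms the sample covariance of its expiring probes, partitioned like $\mathrm{col}\{a_i,b_i\}$:

$$
\hat U_i(k)=\frac1m\sum_{r=1}^m u_i^{k,r}(k)u_i^{k,r}(k)^\top=\begin{bmatrix}\hat U_i^{aa}&\hat U_i^{ab}\\ \hat U_i^{ba}&\hat U_i^{bb}\end{bmatrix}.\tag{13}
$$

For a parameter $\eta>0$, put $\mu_i=\eta^{-2}\mathrm{Tr}\,\hat U_i(k)$ and

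$$
K_i^{\rm opt}(k)=\hat U_i^{ab}(\hat U_i^{bb}+\mu_iI)^{-1},\qquad \Pi_i(k)=\hat U_i^{aa}-K_i^{\rm opt}(k)\hat U_i^{ba}.\tag{14}
$$

Both matrices are set to zero if $\hat U_i(k)=0$.

**Theorem 1 (Distributed stability conditions).** Let system (3) be block detectable with constants $\lambda,\kappa,\eta_0$. Take $0<\varepsilon\le(1-\lambda^2)/4$, and choose

$$
\begin{gathered}
\rho=1+\varepsilon,\qquad\sigma=\frac{\varepsilon}{2\kappa d},\qquad\eta^2=\frac{8\kappa\alpha d^2\eta_0^2}{\varepsilon},\qquad B=2\alpha(1+\eta^2),\\
\Lambda=\ln\frac{2\kappa dB^2}{\varepsilon},\qquad q=\Big\lceil\frac\Lambda\varepsilon\Big\rceil,\qquad m\ge\frac{50(d+2q\Lambda)}{\varepsilon^2},\qquad T\ge\frac{2\ln(lB/\sigma)}{\ln\rho}.
\end{gathered}\tag{15}
$$

Consider the following conditions on each subsystem at each instant:

- C1) $\|K_i(k)\|\le\eta$;
- C2) $J_i(k)\hat U_i(k)J_i(k)^\top\le\Pi_i(k)$.

The gain $K_i^{\rm opt}(k)$ always satisfies them. For any $\mathcal F_k$-measurable gains that satisfy them, the estimator is mean-square uniformly bounded, and

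$$
\frac{\mathrm{Tr}\,P(k)}l\le(1+\varepsilon)\sum_{s=1}^k\theta^{k-s}\nu(s)+\frac{2\varepsilon}{1-\theta}+\frac B\sigma\rho^{-k/2}\|P(0)\|.\tag{16}
$$

Here $\theta=\lambda^2+3\varepsilon\le1-\varepsilon$ and $\nu(s)=\mathrm{Tr}[W(s)N^\circ(s)]/l\le2\kappa\alpha d\eta_0^2$, for any pair $(K^\circ,W)$ satisfying (7).

**Proof.** The argument $k$ is omitted where it is clear.

*Step 1: feasibility.* Completing the square gives, for every matrix $L$ of the size of $K_i$,

$$
[I,-L]\hat U_i[I,-L]^\top+\mu_iLL^\top=\Pi_i+(L-K_i^{\rm opt})(\hat U_i^{bb}+\mu_iI)(L-K_i^{\rm opt})^\top.\tag{17}
$$

The choice $L=K_i^{\rm opt}$ proves (C2). It also gives $\mu_iK_i^{\rm opt}K_i^{{\rm opt}\top}\le\Pi_i\le\hat U_i^{aa}\le\eta^2\mu_iI$, which proves (C1).

*Step 2: local comparison.* We use [15, Theorem II.13]: for $d'\le m$, the singular values of an $m\times d'$ standard Gaussian matrix all lie within $\sqrt{d'}+\tau$ of $\sqrt m$, except with probability at most $2e^{-\tau^2/2}$.

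Take $\tau^2=2q\Lambda$ and $\delta=\varepsilon/5$. By (15), $\sqrt d+\tau\le\delta\sqrt m$. Given $\mathcal F_{k-1}$, the samples in (13) have the law of $U_i^{1/2}$ times independent standard Gaussian vectors. Hence

$$
(1-\delta)^2U_i\le\hat U_i\le(1+\delta)^2U_i\tag{18}
$$

outside an event $\mathcal B_i$ of conditional probability at most $2e^{-q\Lambda}$.

Outside $\mathcal B_i$, we apply (18), (C2), and (17) with $L=K_i^\circ$:

$$
(1-\delta)^2J_iU_iJ_i^\top\le\Pi_i\le(1+\delta)^2\big[J_i^\circ U_iJ_i^{\circ\top}+(\eta_0/\eta)^2(\mathrm{Tr}\,U_i)I\big].
$$

Since $\delta\le1/20$, we have $(1+\delta)^2/(1-\delta)^2\le1+\varepsilon$. On $\mathcal B_i$, condition (C1) gives $\mathrm{Tr}(W_iJ_iU_iJ_i^\top)\le\kappa(1+\eta^2)\mathrm{Tr}\,U_i$. In both cases, using $\mathrm{Tr}\,W_i\le\kappa d$,

$$
\mathrm{Tr}(W_iJ_iU_iJ_i^\top)\le(1+\varepsilon)\mathrm{Tr}(W_iJ_i^\circ U_iJ_i^{\circ\top})+\beta_i\,\mathrm{Tr}\,U_i,\qquad
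\beta_i=\frac{\varepsilon}{4\alpha d}+\kappa(1+\eta^2)\mathbf 1_{\mathcal B_i}.\tag{19}
$$

Write $|\xi|_s=(\mathrm E[|\xi|^q\mid\mathcal F_s])^{1/q}$. Then $|\mathbf 1_{\mathcal B_i}|_{k-1}\le2e^{-\Lambda}=\varepsilon/(\kappa dB^2)$. As $B\ge2$, it follows that $|\beta_i|_{k-1}\le\varepsilon/(2\alpha d)$.

*Step 3: summation over the network.* Put $V(k)=\mathrm{Tr}[W(k)S(k)]/l$, so that $V(k)\ge\varphi(k)$. The matrices $W$, $J$ and $J^\circ$ are block diagonal. Therefore (10) and (7) give

$$
\begin{aligned}
lV(k)&=\sum_i\mathrm{Tr}(W_iJ_iU_iJ_i^\top)+\sigma\,\mathrm{Tr}\,W,\\
\sum_i\mathrm{Tr}(W_iJ_i^\circ U_iJ_i^{\circ\top})&=\mathrm{Tr}(WJ^\circ UJ^{\circ\top})\le l\big[\rho\lambda^2V(k-1)+\nu(k)\big],\\
\sum_i\mathrm{Tr}\,U_i&\le l\alpha\big[\rho V(k-1)+d\big].
\end{aligned}
$$

Also, $\sigma\,\mathrm{Tr}\,W\le l\varepsilon/2$ and $(1+\varepsilon)\rho\lambda^2+\varepsilon\rho/2\le\theta$. Sum (19) over $i$ and apply the conditional Minkowski inequality. Since $U(k)$ is $\mathcal F_{k-1}$-measurable,

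$$
|V(k)|_{k-1}\le\theta V(k-1)+(1+\varepsilon)\nu(k)+\varepsilon.\tag{20}
$$

No independence between subsystems is needed here.

*Step 4: verification of (11).* By (C1), $\rho\|F\|^2\le B$ and $\sigma+\|N\|\le B$. Thus (9) gives the deterministic bound

$$
V(k)\le2\kappa dB^{T+1}\le e^{\Lambda T}.
$$

Moreover, $\theta^{qT}\le e^{-\varepsilon qT}\le e^{-\Lambda T}$ and $\nu\le\kappa d\alpha(1+\eta_0^2)\le\varepsilon\eta^2/4$. For $k\ge qT$, iterating (20) with the tower property yields

$$
|V(k)|_{k-qT}\le\theta^{qT}e^{\Lambda T}+\frac{\varepsilon\eta^2/2+\varepsilon}{1-\theta}\le2+\frac{\eta^2}2\le B.
$$

For $k<qT$, the same bound follows by iterating from $V(0)\le\varepsilon/2$. Hence (11) holds with $c=B$.

Finally, (20) and Jensen's inequality give

$$
\mathrm E\,\varphi(k)\le\mathrm E\,V(k)\le(1+\varepsilon)\sum_{s=1}^k\theta^{k-s}\nu(s)+\frac{\varepsilon}{1-\theta}.
$$

Proposition 1 and $2\sigma\le\varepsilon$ now give (16). Definition 1 follows from $\|P_i(k)\|\le\mathrm{Tr}\,P(k)$ and $\|P(0)\|\le ld\max_i\|P_i(0)\|$. ∎

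**Remark 2.** The centralized inequality (7) is never split among edges. Each subsystem does almost as well as $K_i^\circ$ in the semidefinite order, and hence for every weight $W_i$ at once. Inequality (7) is applied only to the sum. The correlations that determine $U_i$ travel with the probes, so no cross-covariance is stored.

**Remark 3.** A central designer using $K^\circ$ would obtain from (7) the bound $\sum_s\lambda^{2(k-s)}\nu(s)$ plus a transient. The first two terms of (16) tend to this bound as $\varepsilon\to0$. The size-independent bound (16) concerns the average over subsystems, whereas [1], under its stronger hypothesis, bounds $\|P(k)\|$.

Theorem 1 assumes block detectability and does not certify it. For gains that are already given, the probes provide an exact subsystem-level criterion.

**Corollary 1.** Let the gains be deterministic and bounded. The noise-free error system is uniformly exponentially stable if and only if there are $\rho>1$, $\sigma\in(0,1/2]$, $c\ge1$ and $T$ with $\rho^{T/2}\ge lc/\sigma$ such that

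$$
\mathrm E\big\|J_i(k)u_i^{k,1}(k)\big\|^2+\sigma\dim x_i\le c\qquad(i\in\mathbb N_l,\ k\ge1).
$$

**Proof.** By (10), the left side equals $\mathrm{Tr}\,S_i(k)$. If it is at most $c$, then (9) gives $\|\Phi(k,k-T)\|^2\le lc/(\sigma\rho^T)\le1/2$ for $k\ge T$. Since $F$ is bounded, exponential stability follows.

Conversely, let $\|\Phi(k,s)\|\le c_0\lambda^{k-s}$ with $\lambda<1$, and choose $\rho>1$ with $\rho\lambda^2<1$. Then $\|S(k)\|\le c_0^2(\sigma+\sup_s\|N(s)\|)/(1-\rho\lambda^2)$ for every $T$. Choose $c$ from this bound, and then choose $T$. ∎

### B. Optimization-based Distributed Estimator

By (17), $K_i^{\rm opt}$ minimizes a regularized sample error covariance. This gives the following procedure.

**Algorithm 1** (subsystem $i$, instant $k\ge1$). The probes with deadlines $1,\dots,T$ are started and sent at instant $0$.

1. Receive $\hat x_j(k-1)$ and $z_j^{t,r}(k-1)$, for $k\le t<k+T$ and $r\in\mathbb N_m$, from each neighbor $j$.
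2. Compute $u_i^{t,r}(k)$ by (8).
3. Set $K_i(k)=K_i^{\rm opt}(k)$ by (13)–(14), and discard the probes with deadline $k$.
4. Compute $\hat x_i(k)$ by (2), update the remaining probes, and start those with deadline $k+T$.
5. Send $\hat x_i(k)$ and the $mT$ current probe blocks to the neighbors.

**Remark 4.** All subsystems run in parallel. The parameters (15) require only upper bounds on $\lambda,\kappa,\eta_0,\alpha,d$ and $l$. Only $T$ depends on $l$, so for fixed constants a message has $O(\log l)$ entries. The numerical constants are large and have not been optimized.

To treat systems that are not block detectable, we add a memory $h\ge1$. Let $\mathrm{dist}$ be the graph distance and $\Delta$ the maximum degree. For $1\le k<h$, put $\hat x(k)=A(k-1)\hat x(k-1)$. For $k\ge h$, let $\bar x(t)=A(t-1)\cdots A(k-h)\hat x(k-h)$ and

$$
\begin{aligned}
\hat x_i(k)&=\bar x_i(k)+K_i(k)b_i(k),\\
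b_i(k)&=\mathrm{col}\{y_j(t)-C_j(t)\bar x_j(t):\ k-h<t\le k-\mathrm{dist}(i,j)\}.
\end{aligned}\tag{21}
$$

For $h=1$ this is (2). Estimator (21) uses $\hat x_j(k-h)$ only if $\mathrm{dist}(i,j)\le h$. It uses data learned by $j$ at instant $t$ only if $\mathrm{dist}(i,j)\le k-t$. It therefore obeys Assumption 1 when data are labeled by their origin and relayed for $h$ hops.

Put $a_i(k)=x_i(k)-\bar x_i(k)$. Along each residue class of $k$ modulo $h$, the error again has the form (3), with $\tilde x(k-h)$ in place of $\tilde x(k-1)$. The vectors $\zeta(k)$ of one class depend on disjoint noise windows, so they are independent. The vector $u(k)$ contains each block of $x(k)-\bar x(k)$ and of $y(t)-C(t)\bar x(t)$ at most $(\Delta+1)^h$ times. Thus (4) holds with $d$ and $\alpha$ depending only on $h,\Delta,\bar n,\delta_a,\delta_c,\delta_n$.

Proposition 1 and Theorem 1 use only (3), (4) and this independence. We may therefore run Algorithm 1 separately on each class. To generate $\zeta^{t,r}$, each subsystem draws synthetic copies of its own noises and relays them like its measurements.

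Call an estimator *admissible* if each $\hat x_i(k)$ is a measurable function of

$$
\mathcal Y_i(k)=\{y_j(t):1\le t\le k-\mathrm{dist}(i,j)\}
$$

and of random numbers independent of the plant. It may be nonlinear, have unlimited memory, and be designed with knowledge of the entire model. The conditional means $\mathrm E[x_i(k)\mid\mathcal Y_i(k)]$ minimize every local error covariance in this class. Let $P^*(k)$ be their joint error covariance.

**Theorem 2.** Let $Q(k),R(k)\ge r_0I$ with $r_0>0$, and let $x(0)$ be Gaussian with mean $\hat x(0)$. Suppose that some admissible estimator has $\mathrm E[\tilde x(k)\tilde x(k)^\top]\le MI$ for all $k\ge0$. Put $\Theta=\max\{1,\delta_a^2M/r_0\}$ and $h_0=\lceil4\Theta^2\rceil+1$.

1. With memory $h_0$, each residue class is block detectable with $W=I$, $\lambda=1/2$ and $\eta_0^2=\max\{1,2M/r_0\}$. Hence Algorithm 1 makes (21) mean-square uniformly bounded.
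2. For every $0<\varepsilon\le1/8$ there are a memory $h$ and parameters (15) for which Algorithm 1 also gives

$$
\limsup_{k\to\infty}\frac{\mathrm{Tr}\,P(k)-\mathrm{Tr}\,P^*(k)}{l}\le10(1+\bar nM)\varepsilon.\tag{22}
$$

For fixed $\varepsilon,M,r_0,\Delta,\bar n,\delta_a,\delta_c,\delta_n$, the memory is independent of $l$ and messages have $O(\log l)$ entries.

**Proof.** Subtracting the known means, we assume $\hat x(0)=0$.

*Step 1: linear schemes.* We use an affine parametrization of estimators, as in system level synthesis [16]. A *scheme on $(s,k]$* is a family of matrices $L_t$, $s<t\le k$, whose $(i,j)$ blocks vanish when $\mathrm{dist}(i,j)>k-t$. Define backwards

$$
X_k=I,\qquad Y_t=X_t-L_tC(t),\qquad X_{t-1}=Y_tA(t-1).
$$

By induction, the $(i,j)$ block of $X_t$ also vanishes when $\mathrm{dist}(i,j)>k-t$. Telescoping (1) gives

$$
x(k)-\sum_tL_ty(t)=X_sx(s)+\sum_t\big[Y_tw(t-1)-L_tv(t)\big].\tag{23}
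$$

Call $X_s$ the *transition* of the scheme, and call $\Sigma=\sum_t[Y_tQ(t-1)Y_t^\top+L_tR(t)L_t^\top]$ its *noise*.

For $s=k-h$, the permitted blocks in the $i$th block row of $[L_{s+1},\dots,L_k]$ form a gain $K_i^\circ(k)$ for (21). Subtracting from (23) the same identity for the noise-free trajectory $\bar x$ shows that $F^\circ=X_s$ and $N^\circ=\Sigma$. Moreover, $r_0K_i^\circ K_i^{\circ\top}\le\Sigma_i$, and

$$
\sum_{t=s}^{k-1}X_tX_t^\top\le(\delta_a^2/r_0)\,\Sigma.\tag{24}
$$

Three operations produce new schemes.

- *Restriction* to $(t,k]$ has transition $X_t$ and noise at most $\Sigma$.
- *Concatenation* joins a scheme on $(t,k]$, with transition $X$ and noise $\Sigma$, to a scheme $(L'_\tau)$ on $(s,t]$, with transition $X'$ and noise $\Sigma'$. It uses the coefficients $XL'_\tau$ for $\tau\le t$, which have the required zero blocks by the triangle inequality. Its transition is $XX'$ and its noise is $\Sigma+X\Sigma'X^\top$.
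- *Averaging* schemes on the same interval averages their transitions. The resulting noise is at most the average noise, because $\xi^\top\Sigma\xi$ is convex in $(L_t)$ for every $\xi$.

*Step 2: reduction to a linear estimator.* Project every coordinate of the given estimator in $L^2$ onto the linear span of the coordinates of $x(0)$, $w$ and $v$. This projection fixes $x(k)$, so it does not increase the second moment matrix of the error.

An element of that span which is orthogonal to $\mathcal Y_i(k)$ is, by Gaussianity, independent of $\hat x_i(k)$. Hence the projection of $\hat x_i(k)$ is linear in $\mathcal Y_i(k)$. By (23), for each $k\ge1$ we obtain a scheme on $(0,k]$ with noise at most $MI$. Let $X(k,t)$ be the transition of its restriction to $(t,k]$. By (24),

$$
\sum_{t<k}X(k,t)X(k,t)^\top\le\Theta I.
$$

*Step 3: a contracting scheme.* Let $s=k-h_0\ge0$ and $n=h_0-1\ge4\Theta^2$. For each of the $n$ instants $s<t<k$, concatenate the restriction of the $k$th scheme to $(t,k]$ with the restriction of the $t$th scheme to $(s,t]$. Average the results. The transition is a block row times a block column, divided by $n$, so

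$$
\Big\|\frac1n\sum_tX(k,t)X(t,s)\Big\|\le\frac{\sqrt\Theta\,\sqrt{n\Theta}}n\le\frac12.
$$

The noise is at most $M(1+\Theta/n)I\le2MI$. This proves assertion 1.

Concatenating $j$ consecutive schemes of this kind gives a transition of norm at most $2^{-j}$. Its noise is at most $2M(1+\frac14+\frac1{16}+\cdots)I\le3MI$.

*Step 4: a nearly optimal scheme.* Choose

$$
n_1=\lceil3M\Theta\bar n/\varepsilon\rceil,\qquad n_2=\big\lceil\log_4\big(\Theta(\Delta+1)^{n_1h_0}/\varepsilon\big)\big\rceil,\qquad h=(n_1+n_2)h_0,
$$

and let $k\ge h$. The conditional means are linear. They form a scheme on $(0,k]$ with noise at most $P^*(k)$, and $P_i^*(k)\le MI$. Denote its matrices by $X_t^*$. By (24), every block row of $X_t^*$ has squared norm at most $\Theta$, and $\sum_{t<k}\|X_t^*\|_F^2\le\Theta\bar nl$.

Consequently, some $t\in\{k-h_0,k-2h_0,\dots,k-n_1h_0\}$ satisfies $\|X_t^*\|_F^2\le\varepsilon l/(3M)$. For this $t$ and any vector $\xi$,

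$$
\|X_t^*\xi\|^2\le\Theta\sum_i\sum_{j:\,\mathrm{dist}(i,j)\le n_1h_0}\|\xi_j\|^2\le\Theta(\Delta+1)^{n_1h_0}\|\xi\|^2.
$$

Restrict the optimal scheme to $(t,k]$. Concatenate it with the schemes of Step 3 that cover $(k-h,t]$, of which there are at least $n_2$. The result satisfies

$$
\|F^\circ(k)\|^2\le\varepsilon,\qquad\mathrm{Tr}\,N^\circ(k)\le\mathrm{Tr}\,P^*(k)+\varepsilon l,\qquad N_i^\circ(k)\le4M\Theta I.
$$

Thus Theorem 1 applies to each class with $W=I$, $\lambda^2=\varepsilon$ and $\eta_0^2=\max\{1,4M\Theta/r_0\}$. Then $\theta=4\varepsilon\le1/2$.

Put $e(k)=\mathrm{Tr}\,P^*(k)/l\le\bar nM$. Separating the most recent summand, the first two terms of (16) are at most

$$
(1+\varepsilon)\big[e(k)+\varepsilon+8\varepsilon(\bar nM+\varepsilon)\big]+4\varepsilon\le e(k)+10(1+\bar nM)\varepsilon.
$$

The third term tends to zero, which proves (22). Each message relays the data of at most $(\Delta+1)^h$ subsystems, and among the parameters only $T$ depends on $l$. ∎

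**Corollary 2.** Let the graph be connected, and let the noises and $x(0)$ be as in Theorem 2. Algorithm 1 makes (21) mean-square uniformly bounded for some memory and parameters if and only if the centralized Kalman filter has bounded error covariance.

**Proof.** Necessity follows from the optimality of the Kalman filter. Conversely, its $l$-step predictor is admissible, because all distances are less than $l$. This predictor has bounded error covariance, so Theorem 2 applies. ∎

**Remark 5.** In Corollary 2 the memory may depend on $l$. The size-independent conclusions of Theorem 2 require a size-independent $M$. Example 2 shows that a bound on the centralized covariance does not supply one.

## IV. Illustrative Examples

Both examples are analytic. Each subsystem has two scalar states $x_i',x_i''$ and a scalar measurement. All noise covariances and $P(0)$ are identity matrices.

**Example 1.** Fix $\lambda\in(0,1)$ and a prime $p\equiv3\pmod4$ with $\lambda^2(p-1)>4\sqrt p$. Put

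$$
\omega=\lambda/\sqrt{2p},\qquad s_0=\omega\sqrt p=\lambda/\sqrt2,\qquad s_1=\omega(p-1).
$$

Then $s_0s_1>2$, and so $s_1>2$. Index the subsystems by the group $\mathbb Z_3\times\mathbb Z_p\times\mathbb Z_p\times\mathbb Z_2$. Let $\chi(a)=(-1)^{\iota_a}$ be the Legendre symbol of $a\in\mathbb N_{p-1}$, and define

$$
(G_0\xi)_i=\omega\sum_a\chi(a)\,\xi_{i+(1,a,0,0)},\qquad(G_1\xi)_i=\omega\sum_a\chi(a)\,\xi_{i+(1,0,a,\iota_a)}.
$$

System I is

$$
x'(k+1)=G_0x'(k)+w'(k),\qquad x''(k+1)=G_1x'(k)+w''(k),\qquad y=x'-x''+v.\tag{25}
$$

System II has $G_0$ and $G_1$ interchanged. The $2(p-1)$ shifts and their negatives are all distinct. In particular, $A_{i,j}\ne0$ implies $A_{j,i}=0$.

Call a gain rule *deterministic and anonymous* if all subsystems compute their gains by the same deterministic program, without identifiers or measurement data. The program may use the local matrices and any constants common to both systems. It may also exchange messages of any size over locally numbered links.

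**Proposition 2.**

1. Both systems satisfy (5) with constant gains, so Theorem 1 applies to them.
2. For either system, no gains satisfy (6) with any contraction constant below one. Furthermore, for any gains, all positive definite sequences with $\bar P_i(k)\ge2(p-1)\sum_jF_{i,j}(k)\bar P_j(k-1)F_{i,j}(k)^\top$ are unbounded. This inequality is satisfied by the filtered covariance bounds of [2], [3].
3. For a suitable numbering of the links, every deterministic anonymous rule gives (2) unbounded error covariance on at least one of the two systems.

**Proof.** The characters of the group are an orthogonal eigenbasis of $G_0$ and $G_1$. The Gauss sum $\sum_a\chi(a)e^{2\pi\mathrm iab/p}=\mathrm i\chi(b)\sqrt p$ gives $\|G_0\|=s_0$. Take $K_i=\mathrm{col}\{0,-1\}$ in System I and $K_i=\mathrm{col}\{1,0\}$ in System II. In both cases $F$ maps $(\xi',\xi'')$ to $(G_0\xi',G_0\xi')$. Thus $\|F\|=\sqrt2s_0=\lambda$, which proves assertion 1.

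For arbitrary gains, let $D(k)$ be the diagonal matrix of their first entries. The noise-free error $\tilde x'$ evolves by

$$
(I-D)G_0+DG_1\quad\text{in System I},\qquad(I-D)G_1+DG_0\quad\text{in System II}.\tag{26}
$$

Every absolute row sum of these matrices is at least $s_1$. Changing the sign of one block $A_{i,j}$ changes the sign of one entry in (26). It also replaces $\Xi_{i,j}$ by $-\Xi_{i,j}$, which preserves (6). By such changes we can make (26) nonnegative, and its norm is then at least $s_1>1$. Since (6) implies (5), the inequalities (6) are infeasible.

Next, each row of (26) has at most $2(p-1)$ nonzero entries, and the second column of each $F_{i,j}$ vanishes. The Cauchy–Schwarz inequality therefore gives

$$
\min_i[\bar P_i(k)]_{11}\ge s_1^2\min_i[\bar P_i(k-1)]_{11}.
$$

This completes assertion 2.

For assertion 3 we use the symmetry argument of [17]. Number each link by $a$, by the state component that it feeds, and by its direction. All subsystems of both systems then have identical local data. By induction they send identical messages and choose identical gains. Hence $D(k)=\tau_kI$, with the same real $\tau_k$ in both systems.

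The vector $\psi_i=(-1)^{i_4}e^{2\pi\mathrm i\,i_2/p}$ satisfies $G_0\psi=\mathrm is_0\psi$ and $G_1\psi=s_1\psi$. By Cauchy–Schwarz, the corresponding eigenvalues of (26) satisfy

$$
|(1-\tau_k)\mathrm is_0+\tau_ks_1|\,|(1-\tau_k)s_1+\tau_k\mathrm is_0|\ge s_0s_1\big[(1-\tau_k)^2+\tau_k^2\big]\ge\frac{s_0s_1}2>1.
$$

Since $\mathrm{Tr}\,P(k)\ge\|\Phi(k,0)\|^2$, the product of the two error traces is at least $(s_0s_1/2)^{2k}$. ∎

**Example 2.** On a path, with $x_0'=0$, consider

$$
x_i'(k+1)=2x_{i-1}'(k)+w_i'(k),\qquad x_i''(k+1)=x_i'(k)+w_i''(k),\qquad y_i=x_i''+v_i.
$$

With $y_0=0$, the estimates $\hat x_i'(k)=2y_{i-1}(k)$ and $\hat x_i''(k)=y_i(k)$ have error covariance bounded independently of $l$. So does the centralized Kalman filter.

For $k\ge l$, however, $w_1'(k-l)$ enters $x_l'(k)$ with coefficient $2^{l-1}$. It first affects $y_j$ at instant $k-l+j+1$, one instant too late for $\mathcal Y_l(k)$. Hence $\mathrm{Tr}\,P^*(k)\ge4^{l-1}$. This is why Theorem 2 compares with $P^*$ rather than with the centralized covariance.

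## V. Conclusion

With random gains and messages of logarithmic size, the local estimator (2) can be stabilized on any graph whenever the system is block detectable and bounds on its constants are known. This class strictly contains the class covered by the pairwise conditions of [1]. For nondegenerate noise, the version with memory is stable and nearly optimal on average whenever any admissible estimator has bounded covariance.

We have not shown that logarithmic message size is necessary, or that a size-independent bound holds at every individual subsystem. The number of probes needed in practice also remains to be studied.

## VI. Appendix

**Proof of Proposition 1.** Put $n=\lfloor k/T\rfloor$ and $k_j=k-jT$ for $0\le j\le n$. We first show that

$$
\mathrm E\prod_{a=0}^j\varphi(k_a)\le c^{j+1}.\tag{27}
$$

Split the indices $a$ into residue classes modulo $q$. Within a class, consecutive instants are $qT$ apart. Conditioning successively, starting from the latest instant, and using (11) gives $\mathrm E\prod_{a\in\mathcal I}\varphi(k_a)^q\le c^{q|\mathcal I|}$ for each class $\mathcal I$. Hölder's inequality over the $q$ classes proves (27).

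Let $\gamma=lc/(\sigma\rho^T)$. By (11), $\gamma\le\rho^{-T/2}\le\sigma/c\le1/2$. The oldest term of the first sum in (9) gives

$$
\|\Phi(k_j,k_j^-)\|_F^2\le\frac{l\,\varphi(k_j)}{\sigma\rho^{\,k_j-k_j^-}}.\tag{28}
$$

Here $k_j^-=k_{j+1}$ for $j<n$, and $k_n^-=0$. Therefore $\|\Phi(k,k_j)\|^2\le(\gamma/c)^j\prod_{a<j}\varphi(k_a)$, and (27) yields

$$
\mathrm E\big[\|\Phi(k,k_j)\|^2\varphi(k_j)\big]\le c\gamma^j.\tag{29}
$$

The gains are independent of the true noises and of the initial error. Hence

$$
P(k)=\mathrm E\Big[\Phi(k,0)P(0)\Phi(k,0)^\top+\sum_{s=1}^k\Phi(k,s)N(s)\Phi(k,s)^\top\Big].
$$

By (9), the terms with $k_j^-<s\le k_j$ sum to at most $\Phi(k,k_j)S(k_j)\Phi(k,k_j)^\top$. The group $j=0$ contributes at most $\mathrm E\,\varphi(k)$ to $\mathrm{Tr}\,P(k)/l$. By (29), the other groups contribute at most $\sum_{j\ge1}c\gamma^j\le2c\gamma\le2\sigma$.

By (28) and (29) with $j=n$, the initial term contributes at most

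$$
\frac{c\gamma^n}{\sigma\rho^{k_n}}\|P(0)\|\le\frac c\sigma\rho^{-k/2}\|P(0)\|.
$$

Adding the three contributions gives (12). ∎
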